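\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{proposition}{Proposition}
\newcommand{\dd}{\,{\rm d}}

\title{\bf The Geodesic Distance of Copula Divergences\\ Reduces to Kendall's Tau}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the geodesic distances induced by the $\alpha$-, $\beta$- and $\gamma$-copula divergences on the space of all copulas. For bivariate copulas with Kendall coefficients $\tau_0$ and $\tau_1$, every $\alpha$-copula divergence gives the distance $\frac12|\sqrt{1+\tau_0}-\sqrt{1+\tau_1}|$, and the Cram\'er--von Mises divergence gives $|\tau_0-\tau_1|/8$. An explicit formula in Kendall's tau holds for all $-1<\beta\le1$. The distance vanishes identically for $\beta>1$ and for $\gamma>0$, and in dimension three or more it vanishes for all of these divergences. The results persist when paths are restricted to copulas with smooth positive densities. The main step is combinatorial. Up to an arbitrarily small error, any two bivariate copulas with the same tau are joined by a finite chain in which neighbors have zero divergence in both directions. This also characterizes Kendall's tau: its functions are the only continuous functionals that a symmetrized copula divergence controls.
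\end{abstract}

\section{Introduction}

A copula is what remains of a joint distribution when the margins are discarded, and a copula model can be fitted by comparing it with the empirical copula. Eguchi and Kato (2025) developed this approach with three families of power divergences, which include the Cram\'er--von Mises criterion studied by Tsukahara (2005). These divergences compare copula functions, not densities, and they integrate the discrepancy against the first of the two copulas. Okhrin and Zografos (2026) studied the same $\beta$-power loss integrated against Lebesgue measure. Both papers concern estimation in parametric models, and the first suggests information geometry as a direction for further work.

A divergence induces a Riemannian metric (Eguchi, 1983, 1992), and the metric induces a distance, the infimum of the lengths of paths. For the Kullback--Leibler divergence this is the distance of Rao (1945), which separates distinct distributions; see Marti et al.\ (2016) for its use with Gaussian copulas. We ask what the corresponding distance is for a copula divergence, when paths may pass through all copulas. To our knowledge this has not been considered. We compute the distance exactly and find that it retains at most one number. In dimension two it depends on each copula only through Kendall's tau. For example, a Clayton and a Gumbel copula with the same tau are at distance zero, although their tails are entirely different. In higher dimensions all copulas are at distance zero.

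Two lines of earlier work are related. In statistics, Yanagimoto (1970) found a dependent pair with continuous margins for which the coefficient of Hoeffding (1948) vanishes, and Even-Zohar (2020) gave further examples. In the present terms, these are particular copulas with zero divergence from independence, in one direction. We determine everything that can be reached by chaining zeros in both directions. In geometry, Michor and Mumford (2005) proved that the right-invariant $L^2$ metric on diffeomorphism groups has vanishing distance. On the line, that metric is the univariate analogue of our Cram\'er--von Mises metric. Eliashberg and Polterovich (1993) showed that the bi-invariant $L^p$ distances, $p<\infty$, between Hamiltonian diffeomorphisms of an exact symplectic manifold see only the Calabi invariant. This is the closest precedent for a collapse onto a single number; see Bauer et al.\ (2020) for later developments. Those results concern invariant metrics on groups. No such structure is available here, and our proof uses a constrained dynamics on signed permutations.

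Section 2 introduces the copulas used in the constructions. Section 3 derives the metrics and states the results. Section 4 gives examples, and Section 5 discusses the scope of the results. All proofs are in the appendices.

\section{Copula models}

Let $\cal C$ be the set of copulas on $[0,1]^d$, $d\ge2$, with the uniform norm $\|\cdot\|$. It is compact and convex, and uniform convergence implies weak convergence of the associated measures. For $d=2$, write $M(u,v)=\min(u,v)$, $W(u,v)=(u+v-1)^+$, and
\[
p(C)=\int C\dd C=\frac{1+\tau(C)}4\in[0,\tfrac12],
\]
where $\tau$ is Kendall's tau. Bivariate copulas satisfy $\int C\dd C'=\int C'\dd C$ (Nelsen, 2006, Section 5.1). Hence
\begin{equation}\label{conc}
p(C')-p(C)=\int (C'-C)\dd (C+C').
\end{equation}

\subsection{Two dense families}

\noindent{\bf Smooth copulas.} We call a copula \emph{smooth} if it has a strictly positive $C^\infty$ density on the closed cube. Smooth copulas are dense in $\cal C$: take a Bernstein approximation (Durante and Sempi, 2016) and mix it with a small multiple of the independence copula.

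\medskip
\noindent{\bf Shuffles.} Cut the cube into $n$ equal slabs in each coordinate, and choose $n$ cells so that every slab contains exactly one. Spread mass $1/n$ uniformly along one main diagonal of each chosen cell. The result is a \emph{shuffle} of order $n$; see Mikusi\'nski et al.\ (1992). A chosen cell with its diagonal is called a \emph{particle}. Its \emph{sign} is $+$ if all coordinates increase together along the diagonal, and $-$ otherwise.

Every copula is a limit of shuffles of order $n\to\infty$, whatever signs are prescribed. To see this, choose the cells from the ranks of a random sample and apply the Glivenko--Cantelli theorem. Inserting $o(n)$ further particles, in new slabs, does not change the limit.

\subsection{Twin copulas}

We say that $C$ and $C'$ are \emph{twins} if $C=C'$ on the union of their supports. Twins need not be equal. With $U$ uniform, let $S$ and $S'$ be the copulas of
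\begin{equation}\label{pair}
(U,\ \tfrac12-U \bmod 1)\qquad\text{and}\qquad (U,\ \tfrac12+U \bmod 1).
\end{equation}
Together their supports form the boundary of a diamond, and
\[
S(u,v)-S'(u,v)=\bigl(\tfrac12-|u-\tfrac12|-|v-\tfrac12|\bigr)^+ .
\]
Thus $S$ and $S'$ are twins, although Spearman's rho is $\frac12$ for $S$ and $-\frac12$ for $S'$. On the other hand, \eqref{conc} shows that bivariate twins always have the same Kendall's tau.

\section{Copula divergence}

The divergences of Eguchi and Kato (2025) are as follows, with the usual limits at $\alpha=0,1$ and $\beta=0$.
\begin{itemize}
\item {\bf $\alpha$-copula divergence}:
\[
D_\alpha(C_0,C_1)=\frac1{\alpha(1-\alpha)}\int\bigl\{(1-\alpha)C_0+\alpha C_1-C_0^{1-\alpha}C_1^\alpha\bigr\}\dd C_0 .
\]
\item {\bf $\beta$-copula divergence}:
\[
D_\beta(C_0,C_1)=\int\Bigl\{\frac{C_0^{\beta+1}}{\beta(\beta+1)}+\frac{C_1^{\beta+1}}{\beta+1}-\frac{C_0C_1^\beta}{\beta}\Bigr\}\dd C_0 .
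\]
\item {\bf $\gamma$-copula divergence}:
\[
D_\gamma(C_0,C_1)=\frac1\gamma\Bigl(\int C_0^{\gamma+1}\dd C_0\Bigr)^{\frac1{\gamma+1}}
-\frac1\gamma\,\frac{\int C_0C_1^\gamma\dd C_0}{\bigl(\int C_1^{\gamma+1}\dd C_0\bigr)^{\gamma/(\gamma+1)}} .
\]
\end{itemize}
The first term of $D_\gamma$ is printed with $C_1^{\gamma+1}$ in the arXiv version of that paper. We use the nonnegative form above, which agrees with the loss minimized there. Throughout, $\beta>-1$ and $\gamma>0$. The case $\beta=1$ is half the Cram\'er--von Mises divergence.

\subsection{Induced metrics}

The metric $g$ of a divergence $D$ is read off from the expansion
\[
D(C,C+\varepsilon h)=\tfrac12\varepsilon^2g(C;h)+o(\varepsilon^2).
\]
For $D_\beta$ and $D_\gamma$, Taylor expansion gives
\begin{align*}
g_\beta(C;h)&=\int C^{\beta-1}h^2\dd C,\\
\tilde g_\gamma(C;h)&=Z^{-\gamma/(\gamma+1)}\min_{\lambda\in\mathbb R}\int C^{\gamma-1}(h-\lambda C)^2\dd C,
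\qquad Z=\int C^{\gamma+1}\dd C .
\end{align*}
Every $D_\alpha$ gives $g_0$. On a parametric model, $g_\beta$ is the matrix $A_\beta(\theta)$ in Proposition 1 of Eguchi and Kato (2025). We use these formulas at every copula, integrating over $\{C>0\}$ and setting $\tilde g_\gamma=0$ if $Z=0$.

A \emph{path} is a continuous map $t\mapsto C_t\in\cal C$, $0\le t\le1$, that is piecewise continuously differentiable in the uniform norm. Its length is $\int_0^1 g(C_t;\dot C_t)^{1/2}\dd t$. Let $\delta_\beta(C_0,C_1)$ and $\tilde\delta_\gamma(C_0,C_1)$ be the infima of the lengths of paths from $C_0$ to $C_1$, under $g_\beta$ and $\tilde g_\gamma$ respectively.

\subsection{Chains of twins}

The straight segment between two twins has length zero, since its velocity vanishes on the support of every copula along it. Being twins is a very restrictive relation. For instance, a copula with full support has no twin but itself. Nevertheless, chains of twins reach everything that \eqref{conc} allows.

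\begin{proposition}\label{chain}
Let $C_0,C_1\in\cal C$, and consider the following property: for every $\varepsilon>0$ there are shuffles $S_0,\dots,S_k$ such that $\|S_0-C_0\|<\varepsilon$, $\|S_k-C_1\|<\varepsilon$, and $S_{i-1}$ and $S_i$ are twins for $i=1,\dots,k$.
\begin{itemize}
\item[\rm (i).] If $d=2$, the property holds if and only if $\tau(C_0)=\tau(C_1)$.
\item[\rm (ii).] If $d\ge3$, the property always holds.
\end{itemize}
\end{proposition}

The proofs are in Appendices 1 and 2. A local version of \eqref{pair} exchanges two particles, but only if their signs are suitable, and it reverses both signs. The difficulty is therefore to reset signs by means of the same moves. We do so with a bounded number of extra particles that travel through the shuffle. Such mobile clusters are a familiar device for kinetically constrained lattice gases; see Gon\c calves et al.\ (2009).

\subsection{Geodesic distance}

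For $0\le r\le1$, define
\[
m_\beta(r)=
\begin{cases}
\dfrac{1-r^{2-\beta}}{2-\beta}, & -1<\beta\le0,\\[3mm]
\dfrac{(1-r)^{1-\beta}\{1+(1-\beta)r\}}{2-\beta}, & 0\le\beta\le1 .
\end{cases}
\]
Our main result is the following.

\begin{proposition}\label{main}
Let $C_0,C_1\in\cal C$.
\begin{itemize}
\item[\rm (i).] Let $d=2$ and $-1<\beta\le1$. Put $\tau_i=\tau(C_i)$ and $r_i=\sqrt{(1-\tau_i)/2}$. Then
\begin{equation}\label{formula}
\delta_\beta(C_0,C_1)=\Bigl|\int_{r_0}^{r_1}\frac{r\dd r}{2\sqrt{m_\beta(r)}}\Bigr| .
\end{equation}
In particular,
\[
\delta_0(C_0,C_1)=\tfrac12\bigl|\sqrt{1+\tau_0}-\sqrt{1+\tau_1}\bigr|,
\qquad
\delta_1(C_0,C_1)=\tfrac18|\tau_0-\tau_1| .
\]
\item[\rm (ii).] If $d=2$, then $\delta_\beta(C_0,C_1)=0$ for $\beta>1$, and $\tilde\delta_\gamma(C_0,C_1)=0$ for $\gamma>0$.
\item[\rm (iii).] If $d\ge3$, then $\delta_\beta(C_0,C_1)=\tilde\delta_\gamma(C_0,C_1)=0$ for all $\beta>-1$ and $\gamma>0$.
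\end{itemize}
All these infima are unchanged if only polygonal paths with smooth intermediate vertices are allowed.
\end{proposition}

Appendix 3 contains the proof. By the last assertion, the collapse does not depend on admitting singular copulas. Between smooth copulas it already takes place along paths of smooth copulas.

The dependence on the exponent has a simple explanation. By Proposition \ref{chain}, only changes in $\tau$ cost anything. The cheapest way to change $\tau$ is to move in the direction $C^{1-\beta}$, at a cost inversely proportional to $(\int C^{1-\beta}\dd C)^{1/2}$. Before doing so, one can move for free to a copula that makes this integral as large as possible. Its supremum is $m_\beta(r)$ for $\beta\le1$ and is infinite for $\beta>1$. For the $\gamma$-copula divergence, scale invariance makes the direction $C$ itself free.

\subsection{Functionals controlled by a copula divergence}

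We say that $D$ \emph{controls} a functional $\Phi:{\cal C}\to\mathbb R$ if, for all sequences of smooth copulas $C_n$ and $C_n'$,
\[
D(C_n,C_n')+D(C_n',C_n)\to0\quad\Longrightarrow\quad\Phi(C_n)-\Phi(C_n')\to0 .
\]

\begin{proposition}\label{control}
Let $D$ be $D_\alpha$ with $0<\alpha<1$ or $D_\beta$ with $\beta>0$, and let $\Phi$ be continuous in the uniform norm.
\begin{itemize}
\item[\rm (i).] If $d=2$, then $D$ controls $\Phi$ if and only if $\Phi$ is a function of Kendall's tau.
\item[\rm (ii).] If $d\ge3$, then $D$ controls $\Phi$ if and only if $\Phi$ is constant.
\end{itemize}
\end{proposition}

The proof is in Appendix 4. Part (i) singles out Kendall's tau among all continuous dependence measures, without any concordance axioms. Part (ii) shows that no multivariate version of tau has the same property.

\section{Numerical examples}

We compare $\delta_1$ with the lengths of some familiar paths. Let $f(0)=f(1)=0$ and $C_\theta(u,v)=uv+\theta f(u)f(v)$. Since $\int ff'=\int f^2f'=0$, we have
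\[
g_1(C_\theta;\partial_\theta C_\theta)=\Bigl(\int_0^1f^2\Bigr)^2,\qquad
\tau(C_\theta)=8\theta\Bigl(\int_0^1f\Bigr)^2 .
\]
On the segment from $W$ to $M$, the velocity equals $\min(u,1-u)$ on both diagonals, so the squared speed is $1/12$. Table \ref{tab} lists the resulting exact values.

\begin{table}[htbp]
\centering
\caption{Length under $g_1$, and distance between the endpoints.}\label{tab}
\vspace{3mm}
\begin{tabular}{|l|c|c|}
\hline
Path & Length & $\delta_1$\\
\hline
$f(u)=u(1-u)$, $-1\le\theta\le1$ & $1/15$ & $1/18$\\
$f(u)=u(1-u)(1-2u)$, $0\le\theta\le1$ & $1/210$ & $0$\\
Segment from $W$ to $M$ & $1/\sqrt{12}$ & $1/4$\\
Segment between the twins \eqref{pair} & $0$ & $0$\\
\hline
\end{tabular}
\end{table}

The first row is the Farlie--Gumbel--Morgenstern family, which is only $20\%$ longer than the distance between its endpoints. In the second row every density is a polynomial bounded below by $1/2$, yet the endpoints can be joined by arbitrarily short paths of smooth copulas. Similarly, the Clayton and Gumbel copulas with parameter $2$ and the Gaussian copula with correlation $1/\sqrt2$ all have $\tau=1/2$. They are therefore at mutual distance zero in every geometry considered here.

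\section{Concluding remarks}

We have computed the geodesic distance of the power copula divergences in every dimension. After copulas at distance zero are identified, the space of copulas becomes an interval parametrized by Kendall's tau, or a single point. This does not affect minimum divergence estimation in a fixed parametric model on which the metric is positive definite. It does show that distances measured within such a model depend on the model, and that only Kendall's tau gives a lower bound valid in all models.

The cause is the integrating measure. With Lebesgue measure, as in Okhrin and Zografos (2026), the metric is $\int C^{\beta-1}h^2\dd u$. This is the pull-back of the $L^2$ metric under $C\mapsto 2C^{(\beta+1)/2}/(\beta+1)$, so its distance separates copulas. By comparison with it, arbitrarily short paths between distinct copulas cannot have densities with a common positive lower bound. It would be interesting to know how fast the distance degenerates as that bound tends to zero. The exponents $\beta\le-1$ and $\gamma\le0$ are not covered by our proofs.

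\subsection*{Appendix 1}

We prove Proposition \ref{chain}(i). Necessity follows from \eqref{conc} and the continuity of $\tau$. For sufficiency, a \emph{move} means the replacement of a shuffle by a twin, so moves are reversible. Here and in Appendix 2 we rescale so that each particle has side $1$ and mass $1$.

\medskip\noindent
[1]. \emph{The basic move.} Suppose that two particles of sign $-$ occupy the lower left and upper right cells of a rectangle containing no other particle. Replace them by two particles of sign $+$ in the upper left and lower right cells. The old and new pairs have the same margins. Hence the distribution function is unchanged outside the interior of the rectangle, and in particular on all other particles. In local coordinates $(s,t)\in[0,1]^2$, the two pairs contribute as follows in the corner cells:
\[
\begin{array}{l|c|c|c}
\text{cell} & \text{old pair} & \text{new pair} & \text{diagonal}\\ \hline
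\text{lower left} & (s+t-1)^+ & 0 & s+t=1\\
\text{upper right} & 1+(s+t-1)^+ & s+t & s+t=1\\
\text{upper left} & s & \min(s,t) & s=t\\
\text{lower right} & t & \min(s,t) & s=t
\end{array}
\]
The contributions agree on each of the four diagonals, so this is a move. We call it an \emph{up} move, and its reverse a \emph{down} move.

\medskip\noindent
[2]. \emph{Two agents.} To $n$ \emph{main} particles we add two \emph{agents} $a$ and $A$, each with seven \emph{auxiliary} particles. The main particles and the agents occupy the first $n+2$ columns, and the auxiliaries occupy the last $14$. The agent $a$ and its auxiliaries occupy the lowest eight rows. The agent $A$ and its auxiliaries occupy the highest eight. We maintain the rule that an auxiliary has sign $+$ if it lies below its agent, and $-$ otherwise. If $j$ of its auxiliaries lie below an agent, the \emph{level} of the agent is $3-j$ when its sign is $-$, and $4-j$ when its sign is $+$.

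An agent of sign $-$ with $j\le6$ can exchange rows with the auxiliary just above it by an up move. An agent of sign $+$ with $j\ge1$ can exchange rows with the auxiliary just below it by a down move. The rectangle involved lies in two consecutive rows, so it contains no other particle. These moves preserve the rule and the level, and they reverse the sign of the agent. Therefore \emph{an agent whose level lies in $[-3,3]$ can be given either sign without changing its level}.

Read the first $n+2$ columns from left to right as a word, whose letters are ordered by height. In a move between two letters, we regard them as keeping their rows and exchanging columns. We call an exchange \emph{admissible} if no letter lies between the two in both position and height. It is an up move if the smaller letter is initially on the left, and a down move otherwise. An up move raises the level of each participating agent by one, and a down move lowers it by one.

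For a main letter $x$ we have $a<x<A$. Setting the signs of the agents as needed, we can perform the following six moves on three consecutive letters. The second line gives the cumulative changes in the levels of $(A,a)$.
\begin{equation}\label{six}
\setlength{\arraycolsep}{2pt}
\begin{array}{ccccccccccccc}
Aax^+&\to&x^-aA&\to&x^-Aa&\to&Ax^+a&\to&Aax^-&\to&aAx^-&\to&x^+Aa\\
(0,0)&&(-1,0)&&(0,1)&&(1,1)&&(1,0)&&(0,-1)&&(0,0)
\end{array}
\end{equation}
The first move exchanges $A$ and $x$ across $a$, and the last exchanges $a$ and $x$ across $A$. Both are admissible, and the other four exchange neighbors. The full sequence lets the block $Aa$ pass a letter of sign $+$ with no net change of signs of main letters or of levels. The first four moves turn the letter following the block from $+$ to $-$ and raise the level of $A$ by one.

\medskip\noindent
[3]. \emph{Exchanging main letters.} For a word $\sigma$ in the main letters, let $[\sigma,\ell]$ be the shuffle with word $Aa\sigma$ in which the main letters and agents have sign $+$, $A$ has level $\ell$, and $a$ has level $0$. Suppose that $\sigma'$ arises from $\sigma$ by an admissible exchange of $x<y$, where $x$ is to the left of $y$. Then $\sigma'$ has exactly one more inversion than $\sigma$.

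Starting from $[\sigma,\ell]$, use \eqref{six} to bring the block to just before $y$, and turn $y$ to $-$. Bring the block back to just before $x$, turn $x$ to $-$, and return the block to the left end. Only letters of sign $+$ are passed. An up move on $x$ and $y$ now gives $[\sigma',\ell+2]$. Throughout, the level of $A$ lies in $[\ell-1,\ell+3]$ and that of $a$ lies in $[-1,1]$. Hence $[\sigma,\ell]$ and $[\sigma',\ell+2]$ are joined by moves whenever $\ell\in\{-2,0\}$.

\medskip\noindent
[4]. \emph{Words with the same number of inversions.} We claim that any two arrangements of $1,\dots,n$ with $I$ inversions are joined by admissible exchanges, through words with $I-1$, $I$ or $I+1$ inversions. This is trivial for $n\le2$. For $n\ge3$, let $k$ letters follow the letter $n$, and let $\bar\sigma$ be the word with $n$ deleted. It has $I-k$ inversions. An exchange of neighbors in $\bar\sigma$ is admissible in the full word, since the only letter that can separate them is $n$.

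Suppose that $I\le\binom{n-1}2$. If $k>0$, then $\bar\sigma$ is not decreasing, so it has two neighbors in increasing order. Move $n$ one place to the right, and then exchange those neighbors. This restores $I$, and repetition brings $n$ to the right end.

Suppose instead that $I>\binom{n-1}2$, so that $I\ge n-1$. If $k<n-1$, then $\bar\sigma$ has two neighbors in decreasing order. Move $n$ one place to the left, and then exchange them. Repetition brings $n$ to the left end.

The end reached depends only on $I$, so the claim follows by induction on $n$. Apply [3] along such a sequence, giving a word with $I'$ inversions the level $2(I'-I)$. It follows that $[\sigma,0]$ and $[\sigma',0]$ are joined by moves whenever $\sigma$ and $\sigma'$ have equally many inversions.

\medskip\noindent
[5]. \emph{Approximation.} Choose shuffles of order $n$, with all signs $+$, that converge to $C_0$ and to $C_1$. Such a shuffle with $I$ inversions has $p=\frac12-I/n^2$. Since $\tau(C_0)=\tau(C_1)$, the two numbers of inversions differ by some $k_n=o(n^2)$. Append $\lceil\sqrt{2k_n}\,\rceil+1=o(n)$ new largest letters to the right of each word, arranged so that the two totals become equal. Then add the $16$ particles of [2]. The resulting shuffles still converge to $C_0$ and $C_1$, and by [4] they are joined by moves. \qed

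\subsection*{Appendix 2}

We prove Proposition \ref{chain}(ii). Let $d\ge3$.

\medskip\noindent
[1]. \emph{Changing a diagonal.} A diagonal of sign $-$ is the law of $(s_1,\dots,s_d)$, where $s_i=U$ for $i\in J$ and $s_i=1-U$ otherwise, for a nonempty proper subset $J$ of the coordinates. Any two such sets $J,J'$ separate a common pair of coordinates $i,k$. Indeed, the pairs separated by $J$ form a connected graph on all the coordinates, so $J'$ must separate one of them. Both diagonals then lie in $\{s_i+s_k=1\}$, where both distribution functions vanish. At points of other particles, the choice of diagonal has no effect. Thus any diagonal of sign $-$ can be replaced by any other in one move, and we do this freely below.

\medskip\noindent
[2]. \emph{Exchanging slabs.} Let $x$ and $y$ occupy consecutive slabs in coordinate $j$, and write $xy$ if $x$ comes first. Exchanging these slabs, with any change of the two diagonals, leaves the distribution function unchanged on all other particles. Write local coordinates as $(s,z)$, where $s$ is the $j$th coordinate and $z$ collects the others. We use two types of diagonal of sign $-$.
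\begin{itemize}
\item Type F: two components of $z$ sum to $1$. This is possible because $d\ge3$. Such a particle contributes nothing to the distribution function at any point whose $z$-part lies on the projection of its diagonal.
\item Type G: $z=(1-s,\dots,1-s)$.
\end{itemize}
Say that $x$ is \emph{below} $y$ if it precedes $y$ in every coordinate other than $j$. We claim that the following are moves:
\begin{align}
x^-y^-&\leftrightarrow y^-x^- &&\text{if neither is below the other},\label{m1}\\
x^-y^-&\leftrightarrow y^+x^- &&\text{if $x$ is below $y$},\label{m2}\\
x^-y^-&\leftrightarrow y^+x^+ &&\text{if $x$ is below $y$}.\label{m3}
\end{align}
For \eqref{m1}, keep diagonals of type F on both particles. Then neither particle contributes at any old or new point of either.

For \eqref{m2} and \eqref{m3}, start with $y$ of type G. On the old diagonal of $y$, the old pair contributes $1+0$ and the new pair contributes $s+(1-s)$. On the new diagonal of $y$, both pairs contribute $s$. It remains to check the old and new diagonals of $x$, where $y$ contributes nothing. For \eqref{m2}, keep $x$ of type F, so that it also contributes nothing. For \eqref{m3}, start with $x$ of type G. Its old and new contributions are then both $0$ on its old diagonal, and both $s$ on its new diagonal. This proves the claim.

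Combining \eqref{m2} and \eqref{m3}, we obtain
\begin{equation}\label{flip}
y^+x^-\leftrightarrow x^-y^-\leftrightarrow y^+x^+ \qquad\text{if $x$ is below $y$}.
\end{equation}

\medskip\noindent
[3]. \emph{Two agents.} Take $n$ main particles of sign $-$, and add two particles $A$ and $B$, with $B$ of sign $+$. Order them as $(A,\text{main},B)$ in coordinate $1$, as $(\text{main},B,A)$ in coordinate $2$, and as $(\text{main},A,B)$ in every other coordinate.

While $B$ remains last in coordinate $1$, relation \eqref{flip} with $j=2$, $y=B$ and $x=A$ lets us change the sign of $A$ at will. For $j=1$, every main particle is below $A$. By \eqref{m2}, $A$ can therefore pass main particles of sign $-$ in either direction. By \eqref{flip}, it can change the sign of the main particle that follows it. Consequently, if all main particles other than $y$ have sign $-$, then $A$ can travel to $y$, change its sign, and return.

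Now take two main particles that are consecutive in some coordinate. If neither is below the other, exchange them by \eqref{m1}. If the lower one comes first, apply \eqref{m2} and then reset the sign of the upper one. If the upper one comes first, reverse this procedure. These exchanges generate all arrangements of the main particles. Thus any two shuffles of order $n$ with all signs $-$ are joined by moves once $A$ and $B$ have been added. Choosing them to converge to $C_0$ and $C_1$ completes the proof. \qed

\subsection*{Appendix 3}

We prove Proposition \ref{main}.

\medskip\noindent
[1]. \emph{Lengths of segments.} Let $L(C,C')$ be the length of the segment $C_t=C+th$, where $h=C'-C$. For $0<t<1$, put $t_*=\min(t,1-t)$. Then $|h|\le C_t/t_*$, and hence
\[
g_\beta(C_t;h)\le t_*^{\beta-1}\|h\|^{\beta+1}\quad(-1<\beta\le1),\qquad
g_\beta(C_t;h)\le\|h\|^2\quad(\beta>1).
\]
For $\tilde g_\gamma$, put $Z=\int C_t^{\gamma+1}\dd C_t$ and suppose that $Z>0$. Let $E$ denote expectation under $Z^{-1}C_t^{\gamma+1}\dd C_t$, and put $q=h/C_t$. Then $\tilde g_\gamma(C_t;h)\le Z^{1/(\gamma+1)}Eq^2$ and $|q|\le1/t_*$. Using also $E|q|\le(E|q|^{\gamma+1})^{1/(\gamma+1)}$, we get
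\begin{equation}\label{gb}
\tilde g_\gamma(C_t;h)\le\min\bigl\{t_*^{-2}Z^{1/(\gamma+1)},\ t_*^{-1}\|h\|\bigr\}.
\end{equation}
In every case, therefore, $L(C,C')\le K\|C-C'\|^c$ for constants $K,c>0$ depending only on the exponent.

For fixed $t$, $b>-1$ and $i=0,1,2$, the function
\[
(x,y)\mapsto\{(1-t)x+ty\}^{b+1-i}(y-x)^i
\]
is continuous on $[0,1]^2$ when it is set to zero at the origin. Hence $\int C_t^{b+1-i}h^i\dd C_t$ is continuous in $(C,C')$. This gives the continuity of $g_\beta(C_t;h)$, and that of $\tilde g_\gamma(C_t;h)$ where $Z>0$. Where $Z=0$, continuity follows from \eqref{gb}. By dominated convergence, $L$ is continuous on ${\cal C}\times{\cal C}$.

For any one of the metrics, let $\delta^\circ$ be the infimum of the lengths of polygonal paths. It is a continuous pseudometric and is at least the geodesic distance. Since $L$ is continuous, $\delta^\circ$ is unchanged if the intermediate vertices must be smooth. Since $L=0$ for twins, Proposition \ref{chain} gives $\delta^\circ=0$ for $d\ge3$. This proves (iii).

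From now on let $d=2$. Proposition \ref{chain} gives
\[
\delta^\circ(C_0,C_1)=\Delta(p(C_0),p(C_1))
\]
for a pseudometric $\Delta$ on $[0,\frac12]$. It is continuous, because $\cal C$ is compact and both $p$ and $\delta^\circ$ are continuous.

\medskip\noindent
[2]. \emph{An extremal problem.} Fix $p=(1-r^2)/2$ with $0<r<1$, and put $\kappa=1-\beta$. We show that
\begin{equation}\label{ext}
\int_{\{C>0\}}C^\kappa\dd C\le m_\beta(r)\qquad\text{if } p(C)=p \text{ and } -1<\beta\le1 .
\end{equation}
We also show that the supremum of this integral over smooth $C$ with $p(C)=p$ is $m_\beta(r)$ for $\beta\le1$, and is infinite for $\beta>1$.

For $\kappa=0$ the assertions are immediate. Otherwise let $(U,V)\sim C$ and $X=C(U,V)$, so that $0\le X\le U$ and $EX=p$.

If $0<\kappa\le1$, put $s=1-r$. On $[0,U]$, the concave function $x^\kappa-\kappa s^{\kappa-1}x$ is maximal at $\min(U,s)$. Since $E\min(U,s)=p$, we obtain
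\[
EX^\kappa\le E\min(U,s)^\kappa=m_\beta(r).
\]
Equality holds for the copula with $V=U$ on $\{U\le s\}$ and $V=1+s-U$ elsewhere.

If $1\le\kappa<2$, the convex function $x^\kappa-r^{\kappa-1}x$ on $[0,U]$ is maximal at $U{\bf1}_{\{U>r\}}$, which also has mean $p$. Hence
\[
EX^\kappa\le E\,U^\kappa{\bf1}_{\{U>r\}}=m_\beta(r).
\]
Equality holds for the copula $Q$ with $V=r-U$ on $\{U\le r\}$ and $V=U$ elsewhere. This proves \eqref{ext}.

Every $C$ with $p(C)=p$ is a limit of smooth copulas with the same value of $p$. Indeed, for $0<\lambda<1$, bilinearity and $W\le C\le M$ give
\[
p\bigl((1-\lambda)C+\lambda W\bigr)<p<p\bigl((1-\lambda)C+\lambda M\bigr).
\]
Approximate both mixtures by smooth copulas, apply the intermediate value theorem on the segment between the approximants, and let $\lambda\to0$.

For $\kappa>0$, the assertion about the supremum now follows from the continuity of $\int C^\kappa\dd C$. For $\kappa<0$, take smooth $C_n\to Q$ with $p(C_n)=p$. Since $Q$ vanishes on a set of $Q$-measure $r$, for every $\eta>0$ we have
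\[
\liminf_n\int C_n^\kappa\dd C_n\ge\int(Q+\eta)^\kappa\dd Q\ge r\eta^\kappa .
\]
Letting $\eta\to0$ shows that the supremum is infinite.

\medskip\noindent
[3]. \emph{Lower bound.} Let $-1<\beta\le1$. For $0<p<\frac12$, put
\[
w(p)=\tfrac12\,m_\beta\bigl(\sqrt{1-2p}\bigr)^{-1/2}.
\]
This function is continuous, and it is integrable because $m_\beta\ge2p/3$. By \eqref{conc}, along any path $p_t=p(C_t)$ is piecewise continuously differentiable, with
\[
\dot p_t=2\int\dot C_t\dd C_t .
\]
At interior times of differentiability, $\dot C_t$ vanishes wherever $C_t$ does, since copulas are nonnegative. The Cauchy--Schwarz inequality and \eqref{ext} therefore give
\[
w(p_t)\,|\dot p_t|\le g_\beta(C_t;\dot C_t)^{1/2}\qquad\text{whenever }0<p_t<\tfrac12 .
\]
Thus every path has length at least $|\int_{p_0}^{p_1}w(p)\dd p|$. Under the substitution $p=(1-r^2)/2$, this is the right side of \eqref{formula}.

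\medskip\noindent
[4]. \emph{Upper bound.} In the cases covered by (ii), put $w=0$. Fix $0<p<\frac12$ and a smooth copula $C$ with $p(C)=p$. Let $h$ be a $C^\infty$ function with compact support in $(0,1)^2$ and $\int h\dd C>0$. For small $|\varepsilon|$, the function $C+\varepsilon h$ is a copula, and
\[
p(C+\varepsilon h)=p+2\varepsilon\int h\dd C+O(\varepsilon^2),\qquad
L(C,C+\varepsilon h)=|\varepsilon|\,g(C;h)^{1/2}+o(\varepsilon).
\]
The values $p(C+\varepsilon h)$ fill a neighborhood of $p$, so
\begin{equation}\label{dini}
\limsup_{p'\to p}\frac{\Delta(p,p')}{|p'-p|}\le\frac{g(C;h)^{1/2}}{2\int h\dd C}.
\end{equation}

Let $\chi$ run through $C^\infty$ cutoff functions with compact support in $(0,1)^2$, with $0\le\chi\le1$ and $\chi\uparrow1$. For $g_\beta$, take $h=\chi C^{1-\beta}$. Then $g_\beta(C;h)\le\int h\dd C$, so the right side of \eqref{dini} is at most $\frac12(\int\chi C^{1-\beta}\dd C)^{-1/2}$. By monotone convergence and [2], the infimum of this bound over $\chi$ and $C$ is $w(p)$. For $\tilde g_\gamma$, take $h=\chi C$. Then $\int h\dd C\to p>0$, while
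\[
\tilde g_\gamma(C;h)\le Z^{-\gamma/(\gamma+1)}\int(1-\chi)^2C^{\gamma+1}\dd C\to0 .
\]

In all cases, the left side of \eqref{dini} is at most $w(p)$. For $0<p_0<\frac12$, the continuous function $p\mapsto\Delta(p_0,p)-\int_{p_0}^pw$ thus has nonpositive upper right derivative at every point of $[p_0,\frac12)$, and so it is nonincreasing. By symmetry and continuity,
\[
\Delta(p_0,p_1)\le\Bigl|\int_{p_0}^{p_1}w(p)\dd p\Bigr|\qquad\text{for all }p_0,p_1\in[0,\tfrac12].
\]
Together with [3], this proves (i) and (ii). It also shows that the geodesic distance equals $\delta^\circ$, which gives the last assertion. \qed

\subsection*{Appendix 4}

We prove Proposition \ref{control}. For the stated exponents, the integrand of $D(C,C')$ is a continuous nonnegative function of the two values $C(u),C'(u)\in[0,1]$, and it vanishes only when they are equal. Hence $D$ is continuous on ${\cal C}\times{\cal C}$, and $D(C,C')+D(C',C)=0$ if and only if $C$ and $C'$ are twins.

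Suppose that $D$ controls $\Phi$. Approximating a pair of twins by smooth copulas shows that $\Phi$ takes the same value on both. Therefore $\Phi$ is constant along every chain in Proposition \ref{chain}. By continuity, it is a function of $\tau$ if $d=2$, and it is constant if $d\ge3$.

Conversely, constants are trivially controlled. Let $d=2$, let $\Phi$ be a function of $\tau$, and suppose that $D(C_n,C_n')+D(C_n',C_n)\to0$. Every subsequential limit of $(C_n,C_n')$ is a pair of twins, and these have the same tau by \eqref{conc}. Since $\cal C$ is compact and $\Phi$ is continuous, $\Phi(C_n)-\Phi(C_n')\to0$. \qed

\begin{thebibliography}{99}

\bibitem{bhp} Bauer, M., Harms, P., and Preston, S. C. (2020). Vanishing distance phenomena and the geometric approach to SQG. {\em Archive for Rational Mechanics and Analysis}, 235, 1445--1466.

\bibitem{ds} Durante, F., and Sempi, C. (2016). {\em Principles of Copula Theory}. CRC Press.

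\bibitem{e83} Eguchi, S. (1983). Second order efficiency of minimum contrast estimators in a curved exponential family. {\em The Annals of Statistics}, 11, 793--803.

\bibitem{e92} Eguchi, S. (1992). Geometry of minimum contrast. {\em Hiroshima Mathematical Journal}, 22, 631--647.

\bibitem{ek} Eguchi, S., and Kato, S. (2025). Minimum copula divergence for robust estimation. arXiv:2502.16831.

\bibitem{ep} Eliashberg, Y., and Polterovich, L. (1993). Bi-invariant metrics on the group of Hamiltonian diffeomorphisms. {\em International Journal of Mathematics}, 4, 727--738.

\bibitem{ez} Even-Zohar, C. (2020). independence: Fast rank tests. arXiv:2010.09712.

\bibitem{glt} Gon\c calves, P., Landim, C., and Toninelli, C. (2009). Hydrodynamic limit for a particle system with degenerate rates. {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 45, 887--909.

\bibitem{h} Hoeffding, W. (1948). A non-parametric test of independence. {\em The Annals of Mathematical Statistics}, 19, 546--557.

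\bibitem{ma} Marti, G., Andler, S., Nielsen, F., and Donnat, P. (2016). Optimal transport vs.\ Fisher--Rao distance between copulas for clustering multivariate time series. arXiv:1604.08634.

\bibitem{mm} Michor, P. W., and Mumford, D. (2005). Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms. {\em Documenta Mathematica}, 10, 217--245.

\bibitem{mst} Mikusi\'nski, P., Sherwood, H., and Taylor, M. D. (1992). Shuffles of Min. {\em Stochastica}, 13, 61--74.

\bibitem{n} Nelsen, R. B. (2006). {\em An Introduction to Copulas}, 2nd ed. Springer.

\bibitem{oz} Okhrin, O., and Zografos, K. (2026). Minimum cumulative power divergence estimation with applications to copulas. arXiv:2611.12203.

\bibitem{r} Rao, C. R. (1945). Information and the accuracy attainable in the estimation of statistical parameters. {\em Bulletin of the Calcutta Mathematical Society}, 37, 81--91.

\bibitem{t} Tsukahara, H. (2005). Semiparametric estimation in copula models. {\em The Canadian Journal of Statistics}, 33, 357--375.

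\bibitem{y} Yanagimoto, T. (1970). On measures of association and a related problem. {\em Annals of the Institute of Statistical Mathematics}, 22, 57--63.

\end{thebibliography}
\end{document}
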